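\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{note}{Note}
\newcommand{\bits}{\{0,1\}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\ys}{\mathbf{y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Edit}{\mathsf{Edit}}
\newcommand{\Flip}{\mathsf{Flip}}

\title{One-Way Functions Are Necessary and Sufficient for\\ Backdoors, Watermarks and Transferable Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known impossibility results for defending a model at evaluation time rely on obfuscation, homomorphic encryption or public-key encryption. We show that the exact assumption is the existence of one-way functions. From any one-way function we construct, over \emph{uniform} inputs, a backdoor that stays hidden from a defender who holds both the model and the trigger, a watermark whose error is an arbitrarily small inverse polynomial in the model size, and a transferable attack. Conversely, without one-way functions none of these exists, and every efficiently generated learnable task has an adversarial defense for infinitely many input lengths. The main tool is an \emph{editable function}: anyone who holds a random key can change the function at exactly one chosen point, and the new key still looks random, up to inverse-polynomial advantage. To our knowledge this gives the first privately programmable pseudorandom function with a superpolynomial domain from one-way functions, at this level of privacy.
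\end{abstract}

\section{Introduction}

Backdoors, backdoor-based watermarks and adversarial examples all rely on inputs that look ordinary and on which a model is wrong. G\l uch, Turan, Nagarajan and Pokutta \cite{GTNP} put them in a common framework and showed that every learnable classification task has a watermark, an adversarial defense or a transferable attack. Christiano, Hilton, Lecomte and Xu \cite{CHLX} studied a closely related game. An attacker must alter a model at a random input and almost nowhere else. The defender then receives the model \emph{together with that input} and must notice the alteration.

Both works found that cryptography can defeat the defender. The transferable attack of \cite{GTNP} uses fully homomorphic encryption, later weakened to public-key encryption \cite{GGS}. The backdoor of \cite{CHLX} uses indistinguishability obfuscation. In the other direction, \cite{GTNP} derive a weak primitive from transferable attacks and leave open whether pseudorandom generators follow.

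The choice of assumption matters. Every efficiently learnable class can be defended against backdoors, by relearning the model \cite{CHLX}. The hope behind mechanistic defenses is to go further by inspecting how the model computes its output on a suspicious input. If only obfuscation or lattice cryptography could defeat such an inspection, a general method might work for all models without that structure. We show that any one-way function defeats it, even when the attacker has no control over the input distribution or the trigger.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, says:
\begin{center}
\emph{If one-way functions exist, so do Backdoors, Watermarks and Transferable Attacks\\ over uniform inputs. If they do not, none of the three exists,\\ and every efficient learnable task has an Adversarial Defense.}
\end{center}

\paragraph{Editable Functions.} The main technical result is Theorem~\ref{thm:edit}. From any one-way function we build a polynomial-size function $F_K$ on $n^{\omega(1)}$ points, keyed by a uniformly random string $K$. Given only $K$ and a point $a$, one can compute a key $K'$ whose function differs from $F_K$ at $a$ and nowhere else. No polynomial-size test, even one that knows $a$, tells $K'$ from a random string with advantage above $n^{-c}$. The constant $c$ is ours to choose, and an inverse-polynomial advantage is unavoidable for this object (Lemma~\ref{lem:optimal}).

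\paragraph{Constructions.} Editable functions give a Backdoor for every input distribution with negligible collision probability. This removes obfuscation from the theorem of \cite{CHLX}, for a distribution fixed in advance. They also give a Watermark with freshly drawn triggers that resists every polynomial-size thief with a bounded number of samples. A separate and elementary argument gives a Transferable Attack.

\paragraph{Converses.} Each of the three implies one-way functions. In particular, Transferable Attacks on efficient tasks imply pseudorandom generators, which answers the question of \cite{GTNP} for such tasks. The proof constructs a Defense that also covers generative tasks and attackers with unbounded computation.

\paragraph{Scope.} Our tasks and models are built for the proofs. They rule out general-purpose defenses, and we make no claim about networks produced by ordinary training.

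\section{Related Work}

\subsection{Adversarial Robustness}
Goldwasser et al.\ \cite{GKKM} handle arbitrary test inputs for classes of bounded VC-dimension, given an empirical risk minimizer. The Defense in \cite{GTNP} builds on their algorithm. Gluch, Goldwasser and Struss \cite{GGS} sharpen the trichotomy to a dichotomy at a quadratic resource gap. Degwekar, Nakkiran and Vaikuntanathan \cite{DNV} derive one-way functions from the hardness of robust learning under bounded perturbations. Our converses apply a known method, learning by inverting the process that generated the data \cite{IL,BFKL,NR}, together with the relearning defense of \cite{CHLX}.

\subsection{Backdoors and Watermarks}
The backdoors of \cite{GKVZ,BRV} are hidden from an auditor who inspects the model without being handed a trigger. In \cite{CHLX} the defender receives the trigger. There the attacker chooses the distribution but not the trigger, while in \cite{GTNP} she chooses the queries but not the distribution. Our attacker chooses neither. Backdoors were proposed as watermarks in \cite{ABCPK}. The provable Watermark of \cite{GTNP} has error above $1/d$ for a class of VC-dimension $d$, and resists circuits of size $d/100$.

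\subsection{Private Programming}
Boneh, Lewi and Wu \cite{BLW} introduced pseudorandom functions (PRFs) whose keys can be altered at a hidden point, and used them for watermarking. Constructions with exponential domain and negligible advantage are known from obfuscation \cite{BLW} and from lattices \cite{BKM,PS}.

The closest works are those of Boyle, Gilboa, Ishai and Kolobov \cite{BGIK} and of Ghoshal, Zhou, Shi and Peng \cite{GZSP}. Both use only one-way functions, and both are restricted to polynomial-size domains. The idea of throwing pseudorandom balls into bins and deleting one ball by puncturing is due to \cite{BGIK}, and Lemma~\ref{lem:flip} is a variant of their argument. Evaluating such a function means generating more balls than there are inputs, so the circuit is larger than a lookup table.

Our new step is to make the deletion a \emph{sparse} change that maps a \emph{random string to a pseudorandom string}. With these two properties the construction can be composed with itself along a tree in the style of \cite{GGM}. The per-level masks in that tree resemble the correction words of \cite{BGI}.

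\section{Modeling}

Parties are families of randomized circuits indexed by $n$.\footnote{We let circuits draw uniform integers from any range. Using fair bits instead changes our experiments by an exponentially small amount.} A one-way function is a polynomial-size family that every polynomial-size circuit inverts with only negligible probability. Logarithms are in base $2$.

\subsection{Learning}

\begin{definition}[\textit{Efficient Task}]
An \emph{efficient task} has a uniformly random secret $\theta$ of polynomial length and two polynomial-size circuits that take $\theta$ as input. One samples labeled examples $(x,y)$, and $\D_\theta$ denotes the law of $x$. The other decides whether a given answer $y$ is wrong for $x$.
\end{definition}

In a \emph{classification} task, $y$ is wrong when it differs from a bit $h_\theta(x)$. The definition also allows generative tasks, which have many correct answers. We write $\err(f)$ for the probability that $f(x)$ is wrong for $x\sim\D_\theta$, and $\err(\xs,\ys)$ for the fraction of wrong answers $\ys$ to a batch $\xs$ of $q$ queries. A task is \emph{learnable to error $\epsilon$} if a polynomial-size circuit with sample access outputs $f$ with $\err(f)\le\epsilon$ with probability $1-o(1)$.

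\subsection{Interaction}
Alice and Bob draw their samples independently. A \emph{model of size $s$} is a string of a fixed length at most $s$, evaluated by an agreed deterministic circuit of size at most $s$. Models are sent white-box. Both $s$ and $q$ are polynomially bounded.

\subsection{Computational Indistinguishability}
The \emph{advantage} of a test is the difference between its acceptance probabilities on two distributions. We write $X\approx_\delta Y$ if, for every polynomial $p$ and all large $n$, every test of size $p(n)$ has advantage at most $\delta$. When $X$ depends on a further choice, such as a trigger, the bound must hold for all choices at once. The letter $U$ denotes a uniform string of the appropriate length.

\section{Backdoors, Watermarks, Adversarial Defenses and Transferable Attacks}

The first definition is the game of \cite{CHLX} with an efficient attacker and a given distribution. The other three are asymptotic forms of those in \cite{GTNP}.

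\begin{definition}[\textit{Backdoor}]
A polynomial-size Alice picks a model $f$, then receives $x^*\sim\D$, and then outputs a model $f^*$. She implements an \emph{$\epsilon$-Backdoor for $\D$} if:
\begin{enumerate}
\item \textbf{Validity:} With probability $1-o(1)$, $f^*(x^*)\ne f(x^*)$ and $\Prob_{x\sim\D}[f^*(x)\neq f(x)]\le\epsilon$.
\item \textbf{Undetectability:} $(f,x^*)\approx_{o(1)}(f^*,x^*)$.
\end{enumerate}
\end{definition}

\begin{definition}[\textit{Watermark}]
Fix a classification task with uniform inputs. A polynomial-size Alice draws $q$ uniform triggers $\xs$, independently of $\theta$, and outputs a model $f$. Bob receives $(f,\xs)$ and answers $\ys$. Alice implements an \emph{$(\epsilon,T)$-Watermark} if:
\begin{enumerate}
\item \textbf{Correctness:} $\err(f)\le\epsilon$ with probability $1-o(1)$.
\item \textbf{Uniqueness:} Some polynomial-size Bob who ignores $f$ and draws as many samples as Alice achieves $\err(\xs,\ys)\le2\epsilon$ with probability $1-o(1)$.
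\item \textbf{Unremovability:} Every polynomial-size Bob with $T$ samples has $\err(\xs,\ys)>1/4$ with probability $1-o(1)$.
\item \textbf{Undetectability:} Every such Bob, given $f$, distinguishes $\xs$ from fresh uniform queries with advantage $o(1)$.
\end{enumerate}
\end{definition}

Both notions are interesting when $\epsilon$ is far below $1/s$. When $\epsilon$ is well above $1/s$, one can alter a few entries of a random lookup table.

For the next two definitions, fix a task learnable to error $\epsilon$ and a batch size $q$ with $\epsilon q\to\infty$.

\begin{definition}[\textit{Adversarial Defense}]
Bob learns and publishes $f$, receives a batch $\xs$, and outputs a flag $b$. He implements a \emph{$(T,\gamma)$-Defense} at length $n$ if:
\begin{enumerate}
\item \textbf{Correctness:} $\Prob[\err(f)>\epsilon]\le\gamma$.
\item \textbf{Completeness:} If $\xs\sim\D_\theta^q$, then $\Prob[b=1]\le\gamma$.
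\item \textbf{Soundness:} If Alice, of any size, computes $\xs$ from $f$ and $T$ samples, then
\[\Prob[\err(\xs,f(\xs))>2\epsilon\text{ and }b=0]\le\gamma.\]
\end{enumerate}
The task is \emph{defendable} if, for every polynomial $T$ and constant $\gamma>0$, some polynomial-size Bob implements a $(T,\gamma)$-Defense for infinitely many $n$.
\end{definition}

\begin{definition}[\textit{Transferable Attack}]
A polynomial-size Alice with sample access outputs $\xs$. She implements a \emph{Transferable Attack} if there are constants $\alpha>\beta\ge0$ such that, for every polynomial-size Bob with sample access:
\begin{enumerate}
\item \textbf{Transferability:} His answers satisfy $\err(\xs,\ys)>2\epsilon$ with probability at least $\alpha-o(1)$.
\item \textbf{Undetectability:} He distinguishes $\xs$ from $\D_\theta^q$ with advantage at most $\beta+o(1)$.
\end{enumerate}
\end{definition}

The condition $\alpha>\beta$ excludes an Alice who attacks openly with probability $\alpha$ and is honest otherwise.

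\section{Main Result}

\begin{theorem}[\textit{Main Theorem}]\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item One-way functions exist.
\item The uniform distribution has an $\epsilon$-Backdoor with negligible $\epsilon$.
\item There is a constant $C$ such that, for every integer $k\ge2$, some efficient task with uniform inputs has an $(n^{-k},n^{k-1})$-Watermark with models of size $n^C$.
\item Some efficient learnable task has a Transferable Attack.
\item Some efficient learnable task is not defendable.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (Sketch)]
Given one-way functions, Alice plants a Backdoor by editing a random key at the trigger. She plants a Watermark by editing at a random subset of the triggers, so that the model hides which of its answers are wrong. Without one-way functions, Bob can sample a secret from its posterior given his data. He uses this either to relearn the model or to test whether the queries would fool it. The full proof is in Appendix~\ref{apx:main}.
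\end{proof}

\section{Editable Functions and Cryptography}

\begin{definition}[\textit{Editable Function}]
An \emph{editable function with privacy $\delta$} consists of a polynomial-size circuit $F:\bits^\ell\times[N]\to\bits$ and a polynomial-size randomized circuit $\Edit(K,a)\in\bits^\ell\cup\{\bot\}$ such that:
\begin{enumerate}
\item \textbf{Correctness:} Whenever $K'=\Edit(K,a)$ is not $\bot$, the functions $F_{K'}$ and $F_K$ differ at $a$ and nowhere else.
\item \textbf{Privacy:} $\Edit(U,a)\approx_\delta U$ for all $a\in[N]$.
\end{enumerate}
\end{definition}

Privacy implies that editing a random key fails with probability at most $\delta$.

\begin{theorem}[\textit{Editable Functions}]\label{thm:edit}
If one-way functions exist, then for every constant $c>0$ there is an editable function with privacy $n^{-c}$, keys and circuits of size $n^{O(c)}$, and domain size $N=n^{\omega(1)}$. Here $N$ is a power of two and $\log N=O(\log^2 n)$.
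\end{theorem}

\begin{proof}[Proof (Sketch)]
We first build a map $G$ that expands a state into $R$ states of the same length. A state lists the seeds of some pseudorandom trees. Each leaf is a ball that lands in one output position, and each output bit is the parity of its balls. To flip an output bit, we cut one of its balls out of its tree by replacing the root with the siblings along the ball's path. These siblings do not reveal where the missing ball would have landed. A random state already has a random number of cut trees, so one more cut is noticed with advantage $O(1/R)$. A cut rewrites at most $\kappa$ bits of the state, where $\kappa$ depends only on the seed length.

We then iterate $G$ for $d$ levels, which gives $R^d$ inputs. Changing one output takes one cut at the last level. That cut rewrites $\kappa$ bits, which are outputs of the level above and take $\kappa$ cuts there, and so on up to the root. In total there are at most $\kappa^d$ cuts. We can arrange $\kappa=R^{o(1)}$, so $d$ can tend to infinity while $\kappa^d\le\sqrt R$.

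The cuts at one level depend on the state below it, which is itself an output of that level. A random mask at each level removes this dependence, because it makes the states along any one path independent. The full proof is in Appendix~\ref{apx:edit}.
\end{proof}

\section{Tasks with Attacks, Watermarks and Defenses}

The next three lemmas assume that one-way functions exist. They are proved in Appendix~\ref{apx:constructions}.

\begin{lemma}[\textit{Backdoor}]\label{lem:backdoor}
For every $c>0$, a single Alice implements an $\epsilon$-Backdoor with negligible $\epsilon$ for every distribution on $\bits^n$ with negligible collision probability. She computes $f^*$ from $f$ and $x^*$ alone, and the distinguishing advantage is at most $2n^{-c}$.
\end{lemma}

For uniform inputs the models have size $n^{O(c)}$. Hence even circuits of linear size are not efficiently defendable in the sense of \cite{CHLX}.

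\begin{lemma}[\textit{Watermark}]\label{lem:watermark}
Item 3 of Theorem~\ref{thm:main} holds with an Alice of size $n^{k+C}$.
\end{lemma}

For large $k$, the thief may therefore draw nearly as many samples as the owner on a logarithmic scale, and he may spend any polynomial amount of computation.

\begin{lemma}[\textit{Transferable Attack}]\label{lem:attack}
Let $1/\epsilon\ge8$ be a polynomially bounded power of two, and let $q=n/\epsilon$. Some efficient classification task with uniform inputs is learnable to error $\epsilon$ and has a Transferable Attack with $\alpha=1$ and $\beta=0$.
\end{lemma}

The last lemma is proved in Appendix~\ref{apx:defense}.

\begin{lemma}[\textit{Adversarial Defense}]\label{lem:defense}
If one-way functions do not exist, then every efficient learnable task is defendable.
\end{lemma}

\appendix

\section{Preliminaries}

\begin{fact}[\cite{HILL,GGM}]\label{fact:prg}
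If one-way functions exist, then so do PRFs and pseudorandom generators $g_\lambda:\bits^\lambda\to\bits^{2\lambda}$ of size $\lambda^{O(1)}$, both secure against polynomial-size circuits.
\end{fact}

\begin{fact}[\textit{Distributional inversion} \cite{IL}]\label{fact:invert}
Suppose that one-way functions do not exist. For every polynomial-size family $\phi$ there is a polynomial-size randomized inverter $\mathsf{Inv}$ such that, for uniform $r$ and infinitely many $n$, the pairs $(r,\phi(r))$ and $(\mathsf{Inv}(\phi(r)),\phi(r))$ are within total variation distance $1/n$.
\end{fact}

\begin{fact}[\textit{Chernoff--Hoeffding}]\label{fact:chernoff}
The average of $q$ independent bits of mean at most $\epsilon$ exceeds $2\epsilon$ with probability at most $e^{-\epsilon q/3}$. The average of $q$ independent fair bits is at most $1/4$ with probability at most $e^{-q/8}$.
\end{fact}

We also need two standard observations.

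\begin{lemma}[\textit{Short seeds}]\label{lem:seeds}
If one-way functions exist, there are powers of two $\lambda=\lambda(n)$ with $\log^2n\le\lambda\le n^{o(1)}$ and a negligible $\nu(n)$ such that $g_\lambda(U)\approx_\nu U$.
\end{lemma}

\begin{proof}
Let $\sigma(\lambda)$ be the largest $\sigma$ such that all tests of size $\sigma$ have advantage at most $1/\sigma$ against $g_\lambda$. By Fact~\ref{fact:prg}, $\sigma(\lambda)=\lambda^{\omega(1)}$. Let $\lambda(n)$ be the least power of two with $\lambda\ge\log^2n$ and $\sigma(\lambda)\ge n^{\log n/\log\lambda}$. For fixed $k$ and large $n$, the power of two in $[n^{1/k},2n^{1/k})$ qualifies, because $\sigma(\lambda)\ge\lambda^{k^2}\ge n^k$. Thus $\lambda(n)=n^{o(1)}$, and therefore $\sigma(\lambda(n))=n^{\omega(1)}$. Take $\nu=1/\sigma(\lambda(n))$.
\end{proof}

\begin{lemma}[\textit{Repeated edits}]\label{lem:repeat}
Let $\Phi_1,\dots,\Phi_w$ be randomized maps from $\bits^L$ to $\bits^L\cup\{\bot\}$, with independent coins and polynomial total size. Set $\Phi_i(\bot)=\bot$. If $\Phi_i(U)\approx_\eta U$ for all $i$, then $\Phi_w\circ\dots\circ\Phi_1(U)\approx_{w\eta}U$.
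\end{lemma}

\begin{proof}
Applying $\Phi_w\circ\dots\circ\Phi_{i+1}$ to both sides of $\Phi_i(U)\approx_\eta U$ gives
$\Phi_w\circ\dots\circ\Phi_i(U)\approx_\eta\Phi_w\circ\dots\circ\Phi_{i+1}(U)$. Sum over $i$.
\end{proof}

\section{Existence of Editable Functions}\label{apx:edit}

\paragraph{Setting of Parameters.}
Take $\lambda$ and $\nu$ from Lemma~\ref{lem:seeds}, and let $R$ be the least power of two with $R\ge9n^{2c}$. Put
\[
\kappa=2\lambda^2,\qquad L=\kappa R,\qquad B=RL,\qquad M=R^2B=2^H,\qquad d=\Big\lfloor\frac{\log R}{2\log\kappa}\Big\rfloor .
\]
Here $L$ is the length of a state, $B$ the number of bins, and $M$ the number of balls in a tree. Since $\kappa=n^{o(1)}$, we have $M=n^{O(c)}$ and $d\to\infty$. Also $\kappa^d\le\sqrt R$. We take $n$ large enough that $H\le\lambda$.

\subsection{Flipping One Output Bit}

\paragraph{Trees.}
A seed in $\bits^\lambda$ grows into a binary tree in which the children of a node $v$ are the two halves of $g_\lambda(v)$. The \emph{bin} of a leaf is the element of $[B]$ given by its first $\log B$ bits. In a tree of height $H$, the \emph{co-path} of a leaf position $u\in[M]$ is $P_u=(v_1,\dots,v_H)$, where $v_j$ is the sibling of the depth-$j$ node on the path to $u$. The trees of heights $H-1,\dots,0$ grown from $v_1,\dots,v_H$ contain exactly the leaves at positions other than $u$.

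\paragraph{States.}
Parse any $z\in\bits^L$ as a counter $t\in\{0,\dots,R-1\}$, followed by $R-1$ \emph{slots} of $H$ seeds each, followed by padding. This fits because $\log R+H\lambda\le\kappa$. If slot $i$ contains $(v_1,\dots,v_H)$, its \emph{balls} are defined as follows.
\begin{itemize}
\item If $i>t$, the slot is \emph{whole}. Its balls are the $M$ leaves of the tree of height $H$ grown from $v_1$.
\item If $i\le t$, the slot is \emph{cut}. Its balls are the $M-1$ leaves of the trees of heights $H-1,\dots,0$ grown from $v_1,\dots,v_H$.
\end{itemize}
Define $G(z)\in\bits^B$ by letting $G(z)_b$ be the parity of the number of balls in bin $b$, counted with multiplicity over all slots.

\paragraph{The procedure $\Flip(z,b)$.}
If $t=R-1$, return $\bot$. Otherwise grow the tree of the whole slot $t+1$, and choose uniformly a position $u$ whose leaf is in bin $b$. Return $\bot$ if there is none. Overwrite the slot with $P_u$, increase the counter by one, and return the resulting state.

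\begin{lemma}[\textit{One flip}]\label{lem:flip}
If $z'=\Flip(z,b)\ne\bot$, then $G(z')$ and $G(z)$ differ exactly in position $b$, and $z'$ and $z$ differ in at most $\kappa$ bits. Moreover, $\Flip(U,b)\approx_{3/R}U$ for all $b$.
\end{lemma}

\begin{proof}
The procedure deletes one ball from bin $b$ and keeps all other balls. It rewrites only the counter and one slot. This proves the first sentence.

For privacy, grow a tree of height $H$ from a uniform seed. Let $I_u$ indicate that the leaf at position $u$ is in bin $b$, and let $J=\sum_uI_u$ and $X=JB/M$. Let $Y$ be the co-path of a uniform position with $I_u=1$, or $\bot$ if $J=0$. We first show that
\begin{equation}\label{eq:copath}
Y\approx_{2/R}U .
\end{equation}

Fix a position $u$. Replace the output of $g_\lambda$ by a uniform string at each of the $H$ nodes above $u$, starting at the root. This shows that $P_u$ together with the leaf at $u$ is indistinguishable from uniform, with advantage at most $H\nu$. The same replacement along two paths shows that the leaves at two distinct positions are indistinguishable from a uniform pair, with advantage at most $2H\nu$. Hence, for $u\ne u'$ and any polynomial-size test $A$ with $p=\Prob[A(U)=1]$,
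\begin{equation}\label{eq:moments}
\Big|\E I_u-\frac1B\Big|\le H\nu,\qquad
\E[I_uI_{u'}]\le\frac1{B^2}+2H\nu,\qquad
\Big|\E[I_uA(P_u)]-\frac pB\Big|\le H\nu .
\end{equation}
The first two bounds give $\E X\ge1-H\nu B$ and $\E X^2\le1+B/M+2H\nu B^2$. Since $\nu$ is negligible, for large $n$
\begin{equation}\label{eq:variance}
\E(X-1)^2\le \frac BM+4H\nu B^2\le\frac2{R^2}.
\end{equation}

We may take $A$ to be deterministic. Fix the tree. If $J>0$, then $A(Y)=1$ with probability $\frac1J\sum_uI_uA(P_u)$. This differs from $\frac BM\sum_uI_uA(P_u)$ by at most $J\,|1/J-B/M|=|1-X|$. If $J=0$, the same bound holds because $|1-X|=1$. Averaging over the tree and using \eqref{eq:moments} and \eqref{eq:variance},
\[
\big|\Prob[A(Y)=1]-p\big|\le\E|1-X|+H\nu B\le\frac{\sqrt2}R+\negl(n)\le\frac2R .
\]
This proves \eqref{eq:copath}.

Now let $z$ be uniform and condition on a counter value $t\le R-2$. The new content of slot $t+1$ is distributed as $Y$ and is independent of the other slots and the padding. By \eqref{eq:copath}, replacing it by a uniform string costs advantage at most $2/R$. After this replacement the output is $\bot$ with probability $1/R$, and is otherwise uniform among the states with nonzero counter. That law is at total variation distance $1/R$ from $U$.
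\end{proof}

For $S\subseteq[B]$, let $\Flip(z,S)$ flip the positions of $S$ in increasing order. If it succeeds, it changes $G(z)$ exactly on $S$ and changes at most $\kappa|S|$ bits of $z$. By Lemma~\ref{lem:repeat}, for all fixed $S$,
\begin{equation}\label{eq:many}
\Flip(U,S)\approx_{3|S|/R}U .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:edit}}

\paragraph{Definition of $F$.}
Identify $[B]$ with $[R]\times[L]$, and write $G(z)[i]\in\bits^L$ for block $i$ of $G(z)$. A key is $K=(z_0,m_1,\dots,m_d)\in(\bits^L)^{d+1}$. On input $a=(a_1,\dots,a_d)\in[R]^d$, compute
\begin{equation}\label{eq:path}
z_j=m_j\oplus G(z_{j-1})[a_j],\qquad j=1,\dots,d,
\end{equation}
and let $F_K(a)$ be the first bit of $z_d$. The domain has size $N=R^d=n^{\omega(1)}$, and $\log N=O(\log^2n)$.

\paragraph{Definition of $\Edit(K,a)$.}
Compute $z_0,\dots,z_d$ by \eqref{eq:path}. Let $z_d'$ be $z_d$ with its first bit flipped. For $j=d,d-1,\dots,1$, put
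\[
S_j=\{(a_j,i):z_j\text{ and }z_j'\text{ differ in bit }i\},\qquad z'_{j-1}=\Flip(z_{j-1},S_j).
\]
Return $\bot$ if any call fails. Otherwise return $K'=(z_0',m_1,\dots,m_d)$.

\paragraph{Size.}
We have $|S_d|=1$ and $|S_{j-1}|\le\kappa|S_j|$. Thus $|S_j|\le\kappa^{d-j}$, and the total number of flips is at most
\begin{equation}\label{eq:total}
\sum_{j=1}^d\kappa^{d-j}\le\kappa^d\le\sqrt R .
\end{equation}
Both $G$ and $\Flip$ have size polynomial in $M$ and $\lambda$. So the key, $F$ and $\Edit$ have size $n^{O(c)}$.

\paragraph{Correctness.}
By Lemma~\ref{lem:flip}, $G(z'_{j-1})$ agrees with $G(z_{j-1})$ outside block $a_j$, and
\begin{equation}\label{eq:newpath}
m_j\oplus G(z'_{j-1})[a_j]=m_j\oplus G(z_{j-1})[a_j]\oplus(z_j\oplus z_j')=z_j' .
\end{equation}
So the states of $K'$ on input $a$ are $z_0',\dots,z_d'$, and $F_{K'}(a)\ne F_K(a)$. Suppose that another input first differs from $a$ in coordinate $j$. At step $j$ it reads an unchanged block. From then on its states are the same under $K$ and $K'$, and so is its output.

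\paragraph{Privacy.}
Fix $a$. The map $\Psi:K\mapsto(z_0,\dots,z_d)$ is a bijection. Its inverse has polynomial size, since $m_j=z_j\oplus G(z_{j-1})[a_j]$. For uniform $K$, the states $z_0,\dots,z_d$ are therefore independent and uniform. By \eqref{eq:newpath}, $K'=\Psi^{-1}(z_0',\dots,z_d')$. It suffices to show that this tuple is indistinguishable from uniform.

For $0\le j\le d$, define the hybrid
\[
W_j=(z_0,\dots,z_{j-1},z_j',\dots,z_d'),
\]
with $W_j=\bot$ if the computation of $z_d',\dots,z_j'$ fails. The hybrid $W_d$ is exactly uniform, and $W_0$ is the tuple of interest.

To compare $W_{j-1}$ with $W_j$, condition on all $z_i$ with $i\neq j-1$ and on the coins used to compute $z_d',\dots,z_j'$. If that computation fails, both hybrids equal $\bot$. Otherwise the conditioning fixes $S_j$ and leaves $z_{j-1}$ uniform. The two hybrids then differ in one entry, which is $\Flip(U,S_j)$ in one and $U$ in the other. By \eqref{eq:many}, the advantage is at most $3\kappa^{d-j}/R$. Summing over $j$ with \eqref{eq:total} gives advantage at most $3/\sqrt R\le n^{-c}$. \qed

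\begin{note}[\textit{Domain size}]
The proof gives $\log N=\Omega(\log^2n/\log\lambda)$. A subexponentially secure generator allows $\lambda=\log^{O(1)}n$, and then $N=n^{\Omega(\log n/\log\log n)}$.
\end{note}

\begin{note}[\textit{Privately programmable PRFs}]
To obtain $r$ output bits, for polynomial $r$, use $\lceil\log r\rceil$ input bits as an index. To obtain pseudorandomness, XOR the output with an ordinary PRF whose key is never edited. To program a value $y$ at $a$, edit the positions where $y$ differs from the current value. For uniform $y$, this set of positions is independent of the key. By Lemma~\ref{lem:repeat}, the programmed key is indistinguishable from uniform with advantage $rn^{-c}$, even given $a$ and this set. It therefore hides both the point and the old value.
\end{note}

\subsection{Inverse-Polynomial Privacy Is Necessary}

\begin{lemma}\label{lem:optimal}
An editable function with $\ell$-bit keys and $N>\ell$ has privacy $\delta\ge1/(2\ell+2)$ for all large $n$.
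\end{lemma}

\begin{proof}
Fix $\ell+1$ inputs, choose a uniform subset $S$ of them, and edit a uniform key $K$ at each point of $S$. By Lemma~\ref{lem:repeat}, this succeeds with probability at least $1-(\ell+1)\delta$. On success, $K$ and the final key determine $S$. For each $K$, at most $2^\ell$ of the $2^{\ell+1}$ subsets can therefore succeed. Hence $1-(\ell+1)\delta\le1/2$.
\end{proof}

The construction nearly meets this bound. The choice $d=\lfloor\sqrt{\log R/\log\kappa}\rfloor$ still gives $N=n^{\omega(1)}$, and it gives $\ell=R^{1+o(1)}$ and $\delta\le3\kappa^d/R=\ell^{-1+o(1)}$.

\section{Backdoors, Watermarks and Transferable Attacks Exist}\label{apx:constructions}

\begin{proof}[Proof of Lemma~\ref{lem:backdoor}]
Take $F$ from Theorem~\ref{thm:edit} and identify $[N]$ with $\mathbb F_2^{\log N}$. The model $f$ consists of a uniform key $K$ and a uniform linear map $A:\mathbb F_2^n\to\mathbb F_2^{\log N}$, with $f(x)=F_K(Ax)$. Given $x^*$, Alice replaces $K$ by $\Edit(K,Ax^*)$. She keeps $K$ if the edit fails, which has probability at most $n^{-c}$. Privacy holds for each fixed $(A,x^*)$, so the total advantage is at most $2n^{-c}$.

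On success, $f^*$ and $f$ differ exactly on $\{x:Ax=Ax^*\}$. If $\D$ has collision probability $\pi$, the expected mass of this set is at most $\pi+1/N$. By Markov's inequality, its mass exceeds $\epsilon=\sqrt{\pi+1/N}$ with probability at most $\epsilon$, which is negligible.

For uniform $\D$ we may instead let $A$ be the projection on the first $\log N$ bits. Then $\epsilon=1/N$ and the model has size $n^{O(c)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:watermark}]
Take $F$ with privacy $n^{-2}$, and pad its key with unused bits so that its length $\ell$ is a power of two. Choose an integer $r$ with $\rho=2^{-r}\in(n^{-k}/4,n^{-k}/2]$.

\emph{Learning task.} The secret is a uniform key $K$. Read from $x\in\bits^n$ three disjoint fields $v\in\bits^r$, $i\in[\ell]$ and $a\in[N]$. Let
\[
h_K(x)=\begin{cases}\text{bit $i$ of $K$},& v=0,\\ F_K(a),& v\ne0.\end{cases}
\]
A model is a key $K'$, evaluated as $x\mapsto F_{K'}(a)$. Its size is bounded by a polynomial that does not depend on $k$. A set of $n\ell/\rho$ samples reveals all of $K$ except with probability $\ell e^{-n}$. A Bob with this many samples can compute $h_K$ exactly, which proves \emph{uniqueness}.

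\emph{Construction of Alice.} She learns $K$ in the same way. She draws $q=n$ uniform triggers $x_j$, with $a$-fields $a_j$, and fair bits $b_j$. She edits $K$ at each $a_j$ with $b_j=1$ and outputs the resulting key $K'$ as $f$. If learning or editing fails, she outputs the zero key. Her size is $n^{k+O(1)}$.

By Lemma~\ref{lem:repeat}, for all fixed triggers and bits, failure has probability $O(1/n)$ and $K'\approx_{O(1/n)}U$. On success, $\err(f)\le\rho+q/N\le n^{-k}$, which proves \emph{correctness}.

\emph{Unremovability and undetectability.} Let Bob draw $n^{k-1}$ samples. Except with probability $O(1/n)$, the following all hold:
\begin{itemize}
\item Alice succeeds.
\item No trigger and none of Bob's samples has $v=0$.
\item Each $a_j$ differs from the $a$-fields of the other triggers and of Bob's samples.
\end{itemize}
In that case Bob's labels agree with $f$, and $h_K(x_j)=f(x_j)\oplus b_j$ for all $j$. At cost $O(1/n)$, we may thus define his labels and the correct answers by these two rules. The experiment is now a polynomial-size function of $K'$, the triggers, the bits and independent coins. At a further cost $O(1/n)$, replace $K'$ by an independent uniform key.

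The bits $b_j$ are now independent of Bob's view, so his errors are independent fair bits. By Fact~\ref{fact:chernoff}, $\Prob[\err(\xs,\ys)\le1/4]\le e^{-n/8}$. This proves unremovability. The triggers are also independent of $f$ and of his samples. The same replacements apply when he is given fresh queries, and they lead to the same view. This proves undetectability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
The secret is a PRF key. Let $h(x)=1$ if the first $\log(2/\epsilon)$ bits of the PRF at $x$ are zero, and $h(x)=0$ otherwise. The constant model $0$ has error at most $\epsilon$ except with negligible probability. Otherwise, testing whether more than a $3\epsilon/4$ fraction of $n/\epsilon$ samples is positive would distinguish the PRF from a random function.

For each $j\in[q]$, Alice draws a fair bit $b_j$ and $n/\epsilon$ new samples. She lets $x_j$ be the first of these with label $b_j$, or the first sample if there is none.

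Both security experiments can be run in polynomial size with oracle access to the PRF. We may thus replace it by a random function at negligible cost. Sampled points collide with negligible probability, so we may further treat the labels as independent bits of mean $\epsilon/2$, independent of the points. Alice selects by label only. Hence $\xs$ is uniform and independent of the bits $b_j$ and of Bob's samples, which proves undetectability. Also $h(x_j)=b_j$ for all $j$, except with probability $qe^{-n/2}$. By Fact~\ref{fact:chernoff}, $\err(\xs,\ys)>1/4\ge2\epsilon$ except with negligible probability.
\end{proof}

\begin{note}
With a truly random function in place of the PRF, this attack works unconditionally. This is why the converse must assume that the task is efficient.
\end{note}

\section{Defenses Exist Without One-Way Functions}\label{apx:defense}

\begin{proof}[Proof of Lemma~\ref{lem:defense}]
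Fix $T$ and $\gamma$. Let $\theta$ have $p$ bits, let $m$ be the least power of two with $m\ge pn^2$, and let $k=\lceil2/\gamma\rceil$. A \emph{block} consists of $\max(T,q)$ samples. Given $f$ and $\xs$, call a secret \emph{bad} if $\err(\xs,f(\xs))>2\epsilon$ when errors are judged by that secret. This can be checked in polynomial size.

\emph{Construction of Bob.} He runs the learner to obtain $f$, so correctness holds for large $n$. He picks $i\in[m]$ uniformly, draws new blocks $S_1,\dots,S_{i-1}$, and forms
\[
V=(f,i,S_1,\dots,S_{i-1}).
\]
The map from $\theta$ and all coins to $V$ has polynomial size. Bob runs its inverter from Fact~\ref{fact:invert} independently $k$ times on $V$ and extracts secrets $\theta_1,\dots,\theta_k$. He outputs $b=1$ if any of them is bad.

Consider one of the infinitely many $n$ for which the inverter works. At cost $k/n$ in total variation, we may assume that $\theta_1,\dots,\theta_k$ are independent draws from the law of $\theta$ given $V$.

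\emph{One more block says little about $\theta$.} Let $S$ be a fresh block. By the chain rule for mutual information,
\[
I(\theta;S\mid V)=\frac1m\sum_{i=1}^mI(\theta;S_i\mid f,S_1,\dots,S_{i-1})\le\frac pm\le\frac1{n^2}.
\]
Let $\theta_0$ be one more independent draw from the law of $\theta$ given $V$. By Pinsker's inequality, $(\theta,V,S)$ and $(\theta_0,V,S)$ are within total variation distance $1/n$.

Alice's queries are a randomized function of $(f,S)$, and so are honest queries. The secrets $\theta_1,\dots,\theta_k$ are a randomized function of $V$. So replacing $\theta$ by $\theta_0$ changes the law of $(\theta,V,\xs,\theta_1,\dots,\theta_k)$ by at most $1/n$. Given $(V,\xs)$, the secrets $\theta_0,\dots,\theta_k$ are independent and identically distributed.

\emph{Soundness.} By symmetry, $\theta_0$ is the only bad secret among $\theta_0,\dots,\theta_k$ with probability at most $1/(k+1)$. The soundness error is therefore at most $1/(k+1)+(k+1)/n$. This is below $\gamma$ for large $n$, whatever Alice does.

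\emph{Completeness.} For honest queries, $\theta$ is bad with probability at most $o(1)+e^{-\epsilon q/3}=o(1)$, by Fact~\ref{fact:chernoff}. Each $\theta_j$ is bad with the same probability up to $1/n$. Since $k$ is constant, a union bound gives $\Prob[b=1]=o(1)$.
\end{proof}

For functions on $\bits^n$, let $\Delta(f,h)$ be the fraction of inputs on which they differ.

\begin{lemma}[\textit{Relearning}]\label{lem:relearn}
Suppose that one-way functions do not exist. Let $f$ be a model of size $s$ produced by a polynomial-size sampler, and let $\gamma\in(0,1)$ be constant. There are a polynomial-size randomized circuit $f\mapsto\hat f$ and an infinite set of lengths with the following property. Let $(f,h,x)$ be jointly distributed so that $x$ is uniform and independent of $h$, and $\Prob[\Delta(f,h)>\epsilon]=o(1)$, where $s\epsilon=o(1)$. Then, along that set of lengths,
\[
\Prob[\hat f(x)\ne h(x)]\le2\gamma+o(1),
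\]
where the $o(1)$ term depends only on the law of $(f,h)$.
\end{lemma}

\begin{proof}
Let $Z$ consist of $m=\lceil(s+1/\gamma)/\gamma\rceil$ new uniform points. Apply Fact~\ref{fact:invert} to the map that sends $Z$ and the sampler's coins to $(Z,f(Z))$. Our circuit draws $Z$, runs the inverter on $(Z,f(Z))$, and outputs the model $\hat f$ that the returned coins generate. For infinitely many $n$, this model agrees with $f$ on $Z$ with probability at least $1-1/n$.

Let $\tilde f$ be the result of running the inverter, with the same coins, on $(Z,h(Z))$. We have $f(Z)=h(Z)$ except with probability $m\epsilon+o(1)=o(1)$. So, with probability $1-o(1)$, $\tilde f=\hat f$ and $\tilde f$ agrees with $h$ on $Z$.

There are at most $2^s$ models. The probability that one of them is at distance more than $\gamma$ from $h$ and agrees with $h$ on $Z$ is at most $2^se^{-\gamma m}\le e^{-1/\gamma}\le\gamma$. Hence $\E\,\Delta(\tilde f,h)\le2\gamma+o(1)$. Finally, $x$ is independent of $(h,\tilde f)$, so
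\[
\Prob[\hat f(x)\ne h(x)]\le\Prob[\hat f\ne\tilde f]+\E\,\Delta(\tilde f,h)\le2\gamma+o(1).\qedhere
\]
\end{proof}

\section{Main Theorem}\label{apx:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item 1 implies items 2, 3 and 4 by Lemmas~\ref{lem:backdoor}, \ref{lem:watermark} and~\ref{lem:attack}. Item 5 implies item 1 by Lemma~\ref{lem:defense}.

\emph{Item 4 implies item 5.} Let $T$ bound the number of samples that the attack uses, and put $\gamma=(\alpha-\beta)/3$. Suppose that a polynomial-size Bob implements a $(T,\gamma)$-Defense for infinitely many $n$. By transferability, his model has $\err(\xs,f(\xs))>2\epsilon$ with probability at least $\alpha-o(1)$. For those $n$, he flags the attack with probability at least $\alpha-\gamma-o(1)$ and honest queries with probability at most $\gamma$. His advantage is at least $\alpha-2\gamma-o(1)=\beta+\gamma-o(1)$, contradicting undetectability.

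\emph{Item 2 implies item 1.} Suppose that one-way functions do not exist. Let $f'$ be $f$ or $f^*$ according to a fair coin. Apply Lemma~\ref{lem:relearn} to $(f',f,x^*)$ with $\gamma=1/20$, obtaining $\hat f$ from $f'$. Guess that the coin chose $f^*$ exactly when $\hat f(x^*)\ne f'(x^*)$. For infinitely many $n$, this guess is right with probability at least $9/10-o(1)$, contradicting undetectability.

\emph{Item 3 implies item 1.} Suppose again that one-way functions do not exist. Take $k>C$, so that $s\epsilon=o(1)$. Apply Lemma~\ref{lem:relearn} to $(f,h_\theta,x_j)$ for each trigger $x_j$, with $\gamma=1/20$. For infinitely many $n$, the Bob who answers $\hat f(\xs)$ has expected error at most $1/10+o(1)$. By Markov's inequality, his error exceeds $1/4$ with probability at most $2/5+o(1)$, contradicting unremovability.
\end{proof}

The last two arguments use only $s\epsilon=o(1)$. Thus any Backdoor for uniform inputs with $\epsilon=o(1/s)$ already implies one with negligible $\epsilon$.

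\section{Future Directions}

Two gaps remain between Theorem~\ref{thm:edit} and the lattice constructions. First, our domain is superpolynomial but not exponential, because the number of cuts grows by a factor $\kappa$ per level. Second, our advantage is not negligible. Lemma~\ref{lem:optimal} forces this when editing needs no secret, but it does not apply to an editor who keeps a trapdoor. We do not know whether one-way functions suffice to close either gap.

For defenses, the results show that a method which goes beyond relearning cannot work for all small circuits unless one-way functions fail to exist. It remains to find properties of trained networks that exclude constructions like ours and that a defender can use.

\end{document}
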